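# Quantile regression with measurement errors of unknown distribution: identification and high dimensional estimation without side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections of quantile regression for covariate measurement error rely on distributional assumptions about the error, or on replicates or instruments. We show that no such information is needed when the conditional quantiles are linear at every level. For bounded covariates that cannot be predicted too well from one another, and an integrable or location-scale response, the slope functions are identified in any dimension. The error vector may have any distribution. Counterexamples show the role of each of linearity at every level, the condition on predictability and the condition on the response. For one possibly unbounded covariate we prove an analogue of Reiersøl's theorem: identification can fail only for normal, gamma or negative binomial covariates, and each of these failures occurs. Finally, under bounded sparsity and quantitative versions of the assumptions, an estimator that does not know the error law selects the exact model from a sample of size of order $\log p$. Its $\ell_1$ error is within a factor $(\log\log n)^2$ of a lower bound that holds for known normal errors.

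*AMS subject classifications:* 62J05, 62G05, 62E10.

*Keywords:* Errors in variables; Identification; Heteroscedasticity; Model selection consistency.

## 1. Introduction

In epidemiology and economics a covariate is often recorded once, inaccurately, and with little knowledge of the inaccuracy. Quantile regression is attractive for such data because it accommodates heavy tails and heteroscedasticity. Like least squares, it is biased by measurement error. One would like to remove the bias without replacing assumptions on the regression error by equally strong assumptions on the measurement error.

The available corrections all use outside information. He and Liang [6] take the regression and measurement errors to be jointly spherically symmetric. Schennach [15] uses instruments, and Firpo, Galvao and Song [3] use repeated measurements. Wei and Carroll [18] assume linearity at all quantile levels and need an estimate of the law of the true covariate given its surrogate. Wang, Stefanski and Zhu [17] correct the check loss for normal and Laplace errors, and Li, Ma and Wang [10] have recently treated normal errors. In high dimension, Kaul and Koul [8] prove $\ell_1$-consistency and correct estimation of the zero coefficients when the errors are multivariate Laplace with a known covariance matrix.

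In mean regression such information can often be dispensed with. Reiersøl [14] showed that a linear relation is identified unless the covariate is normal. Schennach and Hu [16] treated nonlinear relations, Ben-Moshe [1] several covariates, and Gassiat, Le Corff and Lehéricy [4] errors whose characteristic functions may vanish. These results require an additive regression error that is independent of the covariates. They therefore exclude the heteroscedastic models for which quantile regression is intended. Other results without side information concern a misclassified discrete covariate [2], or error in the response of a quantile regression whose covariates are observed exactly [5].

This paper shows that the linear quantile model itself supplies the missing information. Theorem 4.1 identifies the slopes in any dimension under an arbitrary error law. Theorem 4.2 determines the exceptional families of designs for one unbounded covariate. Theorems 4.3 and 4.4 give exact model selection and nearly matching risk bounds in high dimension. We know of no earlier identification theorem of this kind for quantile regression. The price, relative to [8], is a random design and linearity at all levels, as in [18]. Linearity at one level is not enough (Example 5.1).

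Section 2 describes the model and the estimator. Section 3 establishes the relation between observationally equivalent models on which everything else rests. Section 4 contains the main results, and Section 5 gives examples that delimit them. The longer proofs are in the Appendix.

## 2. Model and estimator

We observe independent copies $(y_i,w_i)$, $1\le i\le n$, of

$$y=a(\xi)+b(\xi)^Tx,\qquad w=x+u. \tag{2.1}$$

Here $x\in\mathbb R^p$, $u\in\mathbb R^p$ and $\xi$ are independent and unobserved, and $\xi$ is uniform on $(0,1)$. The functions $a$ and $b=(b_1,\dots,b_p)^T$ are left continuous, and

$$Q(\tau|x)=a(\tau)+b(\tau)^Tx$$

is nondecreasing in $\tau$ for every $x$ in $K$, the closed convex hull of the support of the design. Thus $Q(\cdot|x)$ is the conditional quantile function of $y$. Let $F(\cdot|x)$ be the corresponding distribution function and $S=\{j:b_j\not\equiv0\}$.

A *model* consists of $a$, $b$ and the laws of $x$ and $u$, all unknown. The coordinates of $u$ may be dependent, asymmetric, degenerate or without moments.

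**Definition 2.1.** Two models are *equivalent* if they give the same law to $(y,w)$.

A constant vector can always be moved from $u$ to $x$. This changes $a$ and leaves $b$ unchanged, so the slopes are our main concern.

**Notation and convention.** When two models are compared, they carry the subscript $k=1,2$ and are realized independently on one probability space. Their coordinates are written $x_{kj}$ and $b_{kj}$. The vector $x$ without its $j$th coordinate is $x_{-j}$. For a function on $(0,1)$, $\|\cdot\|_r$ is the $L^r$ norm. The positive constants $c,C$ may change from line to line and depend only on the numbers $s$ and $M$ introduced below.

Identification will be proved under two assumptions.

**(A1)** *Design.* The vector $x$ is bounded, and for each $j\in S$ there is $c_j>0$ with $\operatorname{Var}(x_j|x_{-j})\ge c_j$ a.s.

**(A2)** *Response.* Either $E|y|<\infty$, or $Q(\tau|x)=\mu(x)+\sigma(x)q(\tau)$, where $\mu,\sigma$ are affine, $\sigma>0$ on $K$, and $q$ is any quantile function.

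Condition (A1) holds whenever the law of $x$ has a density, bounded away from zero and infinity, with respect to a product of nondegenerate compactly supported laws. These laws may be discrete or arbitrarily smooth, and are unknown. Condition (A2) admits heteroscedastic Cauchy errors.

For estimation we need uniform bounds. Given $s\ge1$ and $M\ge1$, let $\mathcal C$ be the class of models satisfying the following conditions.

**(B1)** $|S|\le s$, and $\|b_j\|_1\ge1/M$ for $j\in S$.

**(B2)** There are closed intervals $I_j\subset[-M,M]$, depending on the model, such that for $1\le|T|\le2s$ the subvector $x_T$ has a density that lies in $[1/M,M]$ on $\prod_{j\in T}I_j$ and vanishes elsewhere.

**(B3)** $E|y|^3\le M$, and $|Q(\tau|x)|\le M(1+|Q(\tau|x')|)$ for all $\tau$ and all $x,x'\in\prod_jI_j$.

**(B4)** $P(|u_j|>M)\le1/(16s)$ for every $j$.

Condition (B4) only bounds the scale of the error. For two laws $\Pi,\Pi'$ of $(y,w)$, put

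$$D(\Pi,\Pi')=\max_{1\le|T|\le2s}\ \sup_{v\le\infty}\int_{[-1,1]^T}\Big|\int I(y\le v)\,e^{it^Tw_T}\,d(\Pi-\Pi')\Big|\,dt .$$

Let $\Pi_n$ be the empirical law. Choose a model in $\mathcal C$ whose law of $(y,w)$ minimizes $D(\cdot,\Pi_n)$ to within $1/n$. Its slope function $\hat b$ is our estimator, and $\hat S$ is its set of nonzero slopes.

## 3. Relationship between two equivalent models

The first step removes the two error laws. Cross-multiplying characteristic functions and continuing analytically from the origin is a device also used in [4]. Put

$$z=x_1+x_2 .$$

**Lemma 3.1.** *Let two models be equivalent. Suppose that either* (E1) *both designs have a finite moment generating function near the origin, or* (E2) *the characteristic function of $w$ has no zeros. Then*

$$(y_1,z)\overset d=(y_2,z). \tag{3.1}$$

**Proof.** Let $\varphi_k,\chi_k$ be the characteristic functions of $x_k,u_k$. For bounded $\psi$, let $A_k(t)=E\psi(y_k)e^{it^Tx_k}$. Equivalence gives $A_1\chi_1=A_2\chi_2$ and $\varphi_1\chi_1=\varphi_2\chi_2$. Hence

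$$A_1\varphi_2=A_2\varphi_1 \tag{3.2}$$

wherever $\chi_1\chi_2\neq0$. Under (E2) this is everywhere. Under (E1), (3.2) holds near the origin and extends by analyticity. Its two sides are $E\psi(y_1)e^{it^Tz}$ and $E\psi(y_2)e^{it^Tz}$. □

For bounded designs, (3.1) is equivalent to the statement that

$$\frac{E\psi(y_1)e^{t^Tx_1}}{Ee^{t^Tx_1}}=\frac{E\psi(y_2)e^{t^Tx_2}}{Ee^{t^Tx_2}}\qquad\text{for all } t\in\mathbb R^p \tag{3.3}$$

and all bounded continuous $\psi$.

A covariate may affect the quantiles without affecting the mean. The next lemma transforms the response so that every slope is replaced by its absolute value. The transformation is the classical Kantorovich potential on the line.

**Lemma 3.2.** *Let $q_0,q_1$ be integrable quantile functions with distribution functions $F_0,F_1$, and let $q_\theta=(1-\theta)q_0+\theta q_1$. Let $\Phi$ be 1-Lipschitz, with $\Phi(0)=0$ and $\Phi'=\operatorname{sign}(F_0-F_1)$ a.e. on $\{F_0\ne F_1\}$. Then for a.e. $\tau$,*

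$$\Phi(q_\theta(\tau))=\Phi(q_0(\tau))+\theta|q_1(\tau)-q_0(\tau)|,\qquad0\le\theta\le1 .$$

**Proof.** We have

$$\int_0^1\{\Phi(q_1)-\Phi(q_0)\}\,d\tau=\int\Phi'(F_0-F_1)\,dv=\int|F_0-F_1|\,dv=\|q_1-q_0\|_1 .$$

So the inequality $\Phi(q_1)-\Phi(q_0)\le|q_1-q_0|$ is an equality a.e. Where it is an equality, $\Phi$ is affine between $q_0(\tau)$ and $q_1(\tau)$. □

The central fact concerns one bounded covariate.

**Theorem 3.1.** *Let $p=1$, and let two models with $K_k=[l_k,l_k+L_k]$, $L_k\ge0$, satisfy* (3.1). *Then $L_1b_1=L_2b_2$. If $L_1b_1\not\equiv0$ and the first model satisfies* (A2), *then $L_1=L_2$ and $b_1=b_2$.*

The first assertion comes from the extreme values of $z$. It leaves open an attenuation factor $L_1/L_2$, and the second assertion says that this factor is one.

## 4. Main results and consequences

**Theorem 4.1.** *Let $p\ge1$. Suppose that the first model satisfies* (A1) *and* (A2), *and that the second is any equivalent model with a bounded design.*

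(a) *For every $j\in S_1$, $b_{2j}=b_{1j}$ on $(0,1)$.*

(b) *If the second model satisfies* (A1), *or if $|S_2|\le|S_1|$, then $b_2=b_1$.*

(c) *In the situation of* (b), *suppose that $E|y|<\infty$ and $Eu_1=Eu_2=0$. Write $S=S_1$ and $\bar b=\int_0^1b_{1S}(\tau)d\tau$. If $x\mapsto\bar b^Tx$ has a unique maximizer on the support of $x_{1S}$, then also $a_2=a_1$.*

Parts (a) and (b) assume nothing about either error law. Part (a) also gives the weighted $\ell_1$ norm a role in identification. For each $\tau$ and any positive weights $d_j$, the true slope vector is the unique minimizer of $\sum_jd_j|b_j(\tau)|$ among all bounded-design explanations of the data. When the support is a box, the condition in (c) says that each active covariate has a nonzero average effect.

**Unbounded designs.** Exceptions appear when the covariate is unbounded.

**Theorem 4.2.** *Let $p=1$. Consider two equivalent models with $Ey^2<\infty$ and $0<\operatorname{Var}x_k<\infty$, and assume* (E1) *or* (E2). *If $b_1=b_2\not\equiv0$, the laws of $(x_1,y_1)$ and $(x_2,y_2)$ agree up to a translation of the covariate.*

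*If $b_1\ne b_2$, then one of the following holds, after possibly interchanging the models, translating each design, and multiplying both designs by the same nonzero constant.*

(N) *Both designs are normal and both slope functions are constant.*

(G) *The designs are $\mathrm{Gamma}(r_k,1)$ with $r_1<r_2$. The function $a_1=a_2$ is constant on $\{b_1>0\}$ and on $\{b_1<0\}$. Moreover $b_2(\xi)\overset d=Bb_1(\xi)$, where $B\sim\mathrm{Beta}(r_1,r_2-r_1)$ is independent of $\xi$.*

(NB) *The designs are negative binomial, with a common success probability and different shape parameters.*

*Each of the three cases occurs.*

Case (N) is Reiersøl's exception. For a continuous covariate, heteroscedasticity adds exactly one more. The covariate must be gamma, and the quantile lines with slopes of a given sign must meet at the endpoint of its support. We do not determine which coefficient functions are possible in case (NB).

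Outside these cases, if $b\not\equiv0$, $Eu=0$ and (E2) holds, the error law is identified as well, by division of characteristic functions.

**Estimation and a sparsity property.** Put $N=n/\log(np)$, where $n\ge2$.

**Theorem 4.3.** *There are $N_0$ and $C$, depending only on $s$ and $M$, with the following property. For every true model in $\mathcal C$ and every $N\ge N_0$, on an event of probability at least $1-1/n$, every choice of the estimator satisfies*

$$\hat S=S\qquad\text{and}\qquad\sum_{j=1}^p\|\hat b_j-b_j\|_1\le C\Big(\frac{\log\log N}{\log N}\Big)^2 .$$

Thus $\ell_1$-consistency and recovery of both the zero and the nonzero coefficients hold whenever $\log p=o(n)$. The rate is slow, but this is not caused by ignorance of the error law.

**Theorem 4.4.** *Let $M$ be large enough, depending on $s$, and let $\mathcal C_0\subset\mathcal C$ consist of the models with $u\sim N(0,I_p)$. For all $p$, all large $n$ and every estimator $\tilde b$,*

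$$\sup_{\mathcal C_0}P\Big(\sum_{j=1}^p\|\tilde b_j-b_j\|_1\ge\frac c{(\log n)^2}\Big)\ge\frac14 .$$

If $\log p\le n^{1-\delta}$ for a fixed $\delta>0$, the two bounds differ by a factor of order $(\log\log n)^2$. Note that $s$ is fixed here, whereas it may grow in [8]. Also, $\hat b$ is a theoretical construction, for which we claim no efficient algorithm.

## 5. Examples

Most of the examples use the following observation. Suppose that $\zeta$ is independent of $(x,y)$, and that $y$ has linear quantiles both given $x$ and given $x+\zeta$. For any further independent $u$, the pairs of design and error $(x,\zeta+u)$ and $(x+\zeta,u)$ give equivalent models.

**Example 5.1 (one level is not enough).** Let $x,\zeta$ be Bernoulli$(1/2)$ and $y|x\sim N(x,1)$. The median of $y$ given $x$ is $x$, and its median given $x+\zeta$ is $(x+\zeta)/2$. If linearity is required only at $\tau=1/2$, the slopes $1$ and $1/2$ cannot be distinguished.

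**Example 5.2 (the first moment in (A2) is sharp).** Take the same $x,\zeta$, and let

$$Q(\tau|0)=-\cot(\pi\tau/2),\qquad Q(\tau|1)=\tan(\pi\tau/2).$$

These are the negative and positive half-Cauchy laws. Their equal mixture is standard Cauchy. The average of the two quantile functions is $-\cot(\pi\tau)$, which is also the standard Cauchy quantile function. Hence the quantiles are linear in $x$, with slope $2/\sin(\pi\tau)$, and in $x+\zeta$, with slope $1/\sin(\pi\tau)$. Both designs satisfy (A1), and $E|y|^r<\infty$ for every $0<r<1$.

**Example 5.3 (an eigenvalue condition cannot replace (A1)).** Let $e,\zeta,\zeta'$ be independent uniform variables, and let $y=e+\varepsilon$ with independent normal $\varepsilon$. The surrogate $w=(e+\zeta',e+\zeta)$ is explained by the design $(e,e+\zeta)$ with slope $(1,0)$. It is also explained by the design $(e+\zeta',e)$ with slope $(0,1)$. Both designs are bounded and have nonsingular covariance matrices.

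**Example 5.4 (the three exceptions).** For (N), take $x,\zeta$ normal and $y=x+\varepsilon$ with independent normal $\varepsilon$.

For (G), take $x,\zeta$ gamma with a common scale and $y=b(\xi)x$. The beta variable $B=x/(x+\zeta)$ is independent of $x+\zeta$, and $y=\{Bb(\xi)\}(x+\zeta)$.

For (NB), take $x,\zeta$ i.i.d. geometric on $\{0,1,\dots\}$ and $y=x+\xi$. Given $x+\zeta=m$, the response is uniform on $(0,m+1)$. The two slope functions are $1$ and $\tau$.

## Appendix

**Proof of Theorem 3.1.** Translate the designs so that $l_1=l_2=0$. Condition (3.1) on $z\le\epsilon$ and let $\epsilon\downarrow0$. Since $F_k(\cdot|x)$ is weakly continuous in $x$, we get $Q_1(\cdot|0)=Q_2(\cdot|0)=:q_0$. The upper endpoints give $Q_1(\cdot|L_1)=Q_2(\cdot|L_2)=:q_1$. Therefore

$$d:=q_1-q_0=L_1b_1=L_2b_2 .$$

Now let $d\not\equiv0$, so that $L_1,L_2>0$, and put $\theta_k=x_k/L_k$. In both models the conditional quantile function is $q_{\theta_k}$, in the notation of Lemma 3.2. With $g_\psi(\theta)=\int_0^1\psi(q_\theta)d\tau$, (3.1) gives

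$$E[g_\psi(\theta_1)|z]=E[g_\psi(\theta_2)|z]. \tag{A.1}$$

This holds for bounded $\psi$, and for Lipschitz $\psi$ when $E|y|<\infty$. Suppose, for a contradiction, that $\lambda=L_1/L_2\ne1$. Since $z=L_1\theta_1+L_2\theta_2$, the conditional variances $V_k=\operatorname{Var}(\theta_k|z)$ satisfy

$$V_2=\lambda^2V_1. \tag{A.2}$$

**Case (i): location-scale response.** Write $q_\theta=\mu_0+\mu_1\theta+(\sigma_0+\sigma_1\theta)q$. We claim that the law of $y=q_\theta(\xi)$ determines the law of a random $\theta\in[0,1]$ independent of $\xi$.

If $\sigma_1=0$, then $\mu_1\neq0$, and $y$ is $\mu_1\theta$ plus an independent variable with a fixed law. Division determines the characteristic function of $\theta$ near zero, which suffices because $\theta$ is bounded. If $\sigma_1\ne0$, put $y^*=\mu_0-\sigma_0\mu_1/\sigma_1$. Then

$$y-y^*=(\sigma_0+\sigma_1\theta)\,d(\xi)/\sigma_1 .$$

The event $\{y\ne y^*\}$ has positive probability and depends only on $\xi$. On this event, apply the preceding argument to $\log|y-y^*|$. This proves the claim.

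By (A.1), $\theta_1$ and $\theta_2$ therefore have the same conditional law given $z$. By (A.2) this law is degenerate, so $\theta_1=\theta_2$ a.s. This is impossible for independent nondegenerate variables.

**Case (ii): integrable response.** The set of $x$ for which $Q_1(\cdot|x)$ is integrable is affine and has full probability. So $q_0,q_1$ are integrable. Lemma 3.2 and (A.1) give

$$E[\theta_1|z]=E[\theta_2|z]=:m(z). \tag{A.3}$$

*Step 1.* After possibly reflecting both designs, there is a Lipschitz $\psi$ for which $g=g_\psi$ is $C^2$ on a right neighborhood of $0$ and $g''(0)>0$.

If $d$ is bounded, take $\psi(v)=(1+v^2)^{1/2}$. Otherwise $d$ is unbounded at one end of $(0,1)$, say at $1$, the other end being symmetric. Then $q_0$ or $q_1$ tends to infinity at $1$. Reflection interchanges them, so suppose that $q_0$ does. Choose $1/2<\tau_1<\tau_2<1$ with

$$d(\tau_1)\ne0,\qquad q_0(1/2)+2<q_0(\tau_1)<q_0(\tau_2)-2,$$

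and let $\psi''(v)=(1-|v-q_0(\tau_1)|)_+$. By monotonicity, on a fixed right neighborhood of zero the map $\theta\mapsto\psi(q_\theta(\tau))$ is affine for all $\tau\notin[1/2,\tau_2]$. On $[1/2,\tau_2]$ the function $d$ is bounded. So $g''(\theta)=\int_{1/2}^{\tau_2}\psi''(q_\theta)d^2\,d\tau$ is continuous near zero. It is positive at zero by left continuity at $\tau_1$.

*Step 2.* On $\{z\le\epsilon\}$, Taylor's formula and (A.3) give

$$E[g(\theta_k)|z]-g(m(z))=\tfrac12\{g''(0)+o(1)\}V_k,$$

uniformly as $\epsilon\downarrow0$. By (A.1) the left side does not depend on $k$. Since $\lambda\ne1$, (A.2) forces $V_1=V_2=0$ on $\{z\le\epsilon\}$ for some $\epsilon>0$.

Hence $\theta_1=\theta_2$ on $\{x_1\le\epsilon/2,\ x_2\le\epsilon/2\}$. Conditionally on this event the two variables are independent, so they are constant. The constant is zero, because zero is in both supports. Thus zero is an isolated atom of both designs.

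*Step 3.* Let $\delta_k$ be the least positive point in the support of $x_k$. The event $\{0<z<\delta_1+\delta_2\}$ has positive probability, and on it exactly one of $x_1,x_2$ is nonzero. With $\pi=P(x_2=0|z)$, relations (A.3) and (A.1) there read

$$\pi z/L_1=(1-\pi)z/L_2>0,$$

$$\pi\{g_\psi(z/L_1)-g_\psi(0)\}=(1-\pi)\{g_\psi(z/L_2)-g_\psi(0)\}.$$

Dividing, we find that the chords of $g_\psi$ from $0$ to $z/L_1$ and from $0$ to $z/L_2$ have equal slopes. But $g_\psi$ is strictly convex for $\psi(v)=(1+v^2)^{1/2}$. This contradicts $L_1\ne L_2$. □

**Proof of Theorem 4.1.** By Lemma 3.1, (3.3) holds. Fix $j$. We reduce the problem to one with the single covariate $x_j$. When $p=1$ no reduction is needed.

The support function of a compact set is differentiable almost everywhere. So there is $\omega\in\mathbb R^{p-1}$ such that, for $k=1,2$, the function $\omega^Tx_{-j}$ has a unique maximizer $e_k$ on the support of $x_{k,-j}$. Let $P_{k,R}$ have density proportional to $\exp(R\omega^Tx_{-j})$ with respect to the law of $x_k$. Along a common sequence $R\to\infty$, these laws converge weakly to laws $\nu_k$ carried by $K_k\cap\{x_{-j}=e_k\}$.

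The tilt does not change the conditional law of $x_j$ given $x_{-j}$. Hence, for $j\in S_1$, the variance of $x_j$ is at least $c_j$ under every $P_{1,R}$, and therefore under $\nu_1$.

For bounded continuous $\psi$, the function $g_k(x)=\int_0^1\psi(Q_k(\tau|x))d\tau$ is bounded and continuous. Take $t_{-j}=R\omega$ in (3.3) and pass to the limit:

$$\frac{\int g_1e^{t_jx_j}d\nu_1}{\int e^{t_jx_j}d\nu_1}=\frac{\int g_2e^{t_jx_j}d\nu_2}{\int e^{t_jx_j}d\nu_2},\qquad t_j\in\mathbb R .$$

This is (3.3) for two scalar models. Their designs are the $j$th marginals of $\nu_1,\nu_2$, and their slopes are $b_{1j},b_{2j}$. The first scalar model inherits (A2). This is clear in the location-scale case. In the integrable case, the affine set of $x$ with $Q_1(\cdot|x)\in L^1$ contains $K_1$.

For $j\in S_1$, Theorem 3.1 now gives $b_{2j}=b_{1j}$. This proves (a), and it proves (b) when $|S_2|\le|S_1|$. Suppose instead that the second model satisfies (A1) and that $j\in S_2\setminus S_1$. Then $\nu_2$ is nondegenerate, which contradicts $L_2b_{2j}=L_1b_{1j}=0$. This completes (b).

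For (c), discard the coordinates outside $S$. By (A1) the first design lies in no hyperplane, so all coefficient functions are integrable. Let $\Lambda_k(t)=\log Ee^{t^Tx_k}$. Relation (3.3) extends to $\psi(y)=y$ and shows that $\bar b^T\nabla(\Lambda_1-\Lambda_2)$ is constant. Hence $\nabla^2(\Lambda_1-\Lambda_2)\bar b=0$, and

$$\nabla(\Lambda_1-\Lambda_2)(R\bar b)=Ex_1-Ex_2=0\qquad\text{for all }R .$$

Tilt both designs by $\exp(R\bar b^Tx)$ and let $R\to\infty$ along a subsequence. The first limit is a point mass at the maximizer $e$. By the last display, the second limit $\nu$ has mean $e$. The limit of (3.3) says that the signed measure $\{g_2-g_1(e)\}\nu$ has zero Laplace transform. So $Q_2(\cdot|x)=Q_1(\cdot|e)$ on the support of $\nu$. Averaging over $\nu$ gives $a_2=a_1$. □

**Proof of Theorem 4.2.** We use the following classification of Morris [13]. Suppose that the cumulant generating function $\Lambda$ of a nondegenerate law satisfies $\Lambda''=R(\Lambda')$ near zero, with $R$ a polynomial of degree at most two. Then the law is an affine image of a normal, Poisson, gamma, binomial, negative binomial or exponentially tilted generalized hyperbolic secant law. The last has support $\mathbb R$. The binomial case is the one in which $R$ has a negative quadratic coefficient. Reducing regression identities to such an equation is an idea of Laha and Lukacs [9].

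*Step 1: a common transformation.* Center both designs. By (3.1),

$$h(v)=\operatorname{Cov}(I(y_k>v),z)=\operatorname{Cov}(I(y_k>v),x_k)$$

does not depend on $k$. Put $\Phi(y)=\int_0^y\operatorname{sign}h(v)\,dv$.

If $x<x'<x''$ lie in $K_k$, then $Q_k(\tau|x')$ lies between $Q_k(\tau|x)$ and $Q_k(\tau|x'')$. The sets $\{\tau:Q_k(\tau|x)\le v\}$ are initial intervals of $(0,1)$, so $F_k(v|x')$ lies between $F_k(v|x)$ and $F_k(v|x'')$. Thus $F_k(v|\cdot)$ is monotone. It is nonincreasing if $h(v)>0$, nondecreasing if $h(v)<0$, and a.s. constant if $h(v)=0$.

By Fubini's theorem, Lemma 3.2 applies with this $\Phi$ to $Q_k(\cdot|x)$ and $Q_k(\cdot|x')$ for almost every pair $x<x'$ of design points. Consequently, for some $\alpha_k\in L^2(0,1)$,

$$\Phi(y_k)=\alpha_k(\xi_k)+|b_k(\xi_k)|\,x_k\quad\text{a.s.}$$

Here $a_k,b_k\in L^2$, because $Ey^2<\infty$ and the designs are nondegenerate.

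*Step 2: a differential equation.* Work on $\mathbb R$ under (E2), and on a small interval about zero under (E1). Let $\kappa_k=-i\varphi_k'/\varphi_k$, so that $\kappa_k(0)=0$ and $\kappa_k$ is not constant. By (3.1), identity (3.2) extends to $\psi=\Phi$ and $\psi=\Phi^2$. The first choice gives

$$\int\alpha_1=\int\alpha_2,\qquad\|b_1\|_1\kappa_1=\|b_2\|_1\kappa_2 .$$

If one slope function vanishes, so does the other. Otherwise $\kappa_2=\lambda\kappa_1$, where $\lambda=\|b_1\|_1/\|b_2\|_1$. If $\lambda=1$, then $\varphi_1=\varphi_2$ and $A_1=A_2$ for every bounded $\psi$. So $(x_1,y_1)\overset d=(x_2,y_2)$ and $b_1=b_2$. This proves the first assertion.

It remains, after interchanging the models if necessary, to treat $\lambda>1$. Write $\kappa=\kappa_1$. Since $Ex_k^2e^{itx_k}/\varphi_k=\kappa_k^2-i\kappa_k'$, the choice $\psi=\Phi^2$ gives

$$\int(\alpha_1+|b_1|\kappa)^2d\tau-i\|b_1\|_2^2\,\kappa'=\int(\alpha_2+\lambda|b_2|\kappa)^2d\tau-i\lambda\|b_2\|_2^2\,\kappa'. \tag{A.4}$$

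If $\|b_1\|_2^2=\lambda\|b_2\|_2^2$, this is a polynomial identity in $\kappa$. Its leading coefficients then give $\|b_1\|_2^2=\lambda^2\|b_2\|_2^2$, which is impossible. So $-i\kappa'=R(\kappa)$ for a real polynomial $R$ of degree at most two.

It follows that $\varphi_1$ is analytic at zero, so the cumulant generating function $\Lambda$ of $x_1$ is finite near zero [11, Chapter 7]. It satisfies $\Lambda''=R(\Lambda')$, and the cumulant generating function of $x_2$ is $\lambda\Lambda$. Both designs therefore belong to the same one of the six families.

*Step 3: elimination.* Binomial designs are excluded by Theorem 3.1.

If the supports equal $\mathbb R$, monotonicity of the quantiles forces $b_1,b_2$ to be constant. Then $|b_1|=\lambda|b_2|$, and the terms in $\kappa$ and $\kappa^2$ cancel in (A.4). So $R$ is constant, which is case (N).

In the gamma and Poisson cases, put the designs in standard form. Then $x_2\overset d=x_1+\zeta$, with an independent $\zeta$ from the same family. By (3.2),

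$$(x_2,y_2)\overset d=(x_1+\zeta,y_1).$$

Since $K_k=[0,\infty)$, the functions $a_k$ and $b_k$ are nondecreasing.

In the Poisson case, conditioning on the value $m=0,1,\dots$ of the covariate gives

$$a_2(\xi)+b_2(\xi)m\overset d=a_1(\xi)+b_1(\xi)\,\mathrm{Bin}(m,1/\lambda),$$

with the binomial variable independent of $\xi$. Taking $m=0$ and $m\to\infty$ yields $a_2=a_1$ and $b_2=b_1/\lambda$. The second moments of the two sides then differ by $m\lambda^{-1}(1-\lambda^{-1})\|b_1\|_2^2$, a contradiction.

In the gamma case, with $B$ as in (G),

$$a_2(\xi)+b_2(\xi)m\overset d=a_1(\xi)+Bb_1(\xi)m$$

for almost every $m>0$, and hence for every $m>0$. Letting $m\to0$ and $m\to\infty$ gives $a_1=a_2=:a$ and $b_2(\xi)\overset d=Bb_1(\xi)$. Second moments then give $Ea(\xi)b_2(\xi)=Ea(\xi)Bb_1(\xi)$.

The pair $(a(\xi),b_2(\xi))$ is comonotone. By Hoeffding's covariance identity, any pair with the same marginals and covariance is comonotone too. Since $B$ has support $[0,1]$, the pair $(a(\xi),Bb_1(\xi))$ can be comonotone only if $a$ is constant on $\{b_1>0\}$ and on $\{b_1<0\}$. This is (G).

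The only family left is (NB). Example 5.4 shows that all three cases occur. □

Theorem 4.3 rests on a quantitative form of identification. The Taylor expansion in Step 1 below follows an idea of Meister [12], also used in [4]. The weights in Step 2 are the classical Jackson kernels.

**Lemma A.1.** *There is $\eta_0=\eta_0(s,M)>0$ such that, if two models in $\mathcal C$ satisfy $D(\Pi_1,\Pi_2)\le\eta$ with $0<\eta\le\eta_0$, then $S_1=S_2$ and*

$$\sum_j\|b_{1j}-b_{2j}\|_1\le C\Big(\frac{\log\log(1/\eta)}{\log(1/\eta)}\Big)^2 .$$

**Proof.** Keep only the coordinates in $T=S_1\cup S_2$. We may suppose that $1\le d=|T|\le2s$. Put

$$r=\Big\lfloor\frac{\log(1/\eta)}{2\log\log(1/\eta)}\Big\rfloor,\qquad m=\lfloor r/(4d)\rfloor,\qquad\epsilon=m^{-2}.$$

Then $\eta\le1/(2r)!$. Write $I_{kj}=[l_{kj},l_{kj}+L_{kj}]$, where $1/M\le L_{kj}\le2M$ by (B2), and let $\theta_{kj}=(x_{kj}-l_{kj})/L_{kj}$. Let $q_k(\tau,\theta)$ be the conditional quantile function in these coordinates.

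Let $\Psi$ be the set of locally absolutely continuous $\psi$ with $\psi(0)=0$ and $|\psi'(v)|\le1+2|v|$. By (B3), $\|q_k(\cdot,\theta)\|_2\le C$ on $[0,1]^d$, and so $\|b_{kj}\|_2\le C$. Hence the functions $g_k(\theta)=\int\psi(q_k(\tau,\theta))d\tau$, $\psi\in\Psi$, are $C$-Lipschitz on the cube.

*Step 1: an approximate form of* (3.1). Define the signed measure

$$\Delta_v(\cdot)=E\big[\{I(y_1\le v)-I(y_2\le v)\}\,I(z\in\cdot)\big].$$

Its Fourier transform is $A_1\varphi_2-A_2\varphi_1$, with $\psi=I(\cdot\le v)$ in the notation of Lemma 3.1. On the cube $\mathcal U=\{\|t\|_\infty\le1/(4sM)\}$, (B4) gives $|\chi_k|\ge\frac78\cos\frac12-\frac18\ge\frac12$. Therefore

$$\int_{\mathcal U}|\hat\Delta_v|\le4\int_{\mathcal U}\big(|A_1\chi_1-A_2\chi_2|+|\varphi_1\chi_1-\varphi_2\chi_2|\big)\le8\eta .$$

On $\mathcal U$ we have $|t^Tz|\le1$. So the Taylor polynomial of $\hat\Delta_v$ of degree $2r$ has $L^1(\mathcal U)$ norm at most $C/(2r)!$.

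Consider a box in $[-2M,2M]^d$ with sides at least $c$. Expansion in products of Legendre polynomials shows that the absolute coefficients of a polynomial of degree at most $2r$ sum to at most $C^r$ times its $L^1$ norm on the box. Applying this on $\mathcal U$, we get

$$\Big|\int z^\alpha d\Delta_v\Big|\le C^r\,r!/(2r)!\le(C/r)^r,\qquad|\alpha|\le r .$$

Let $G$ be a polynomial of degree at most $r$ with $0\le G\le1$ on the box that supports $z$. The same coefficient bound on that box, together with Markov's inequality and (B3), gives

$$\Big|\int G\,d\Delta_v\Big|\le\min\{(C/r)^r,\ 2M|v|^{-3}\}.$$

Integrating against $\psi'(v)$ yields

$$\big|EG(z)\{\psi(y_1)-\psi(y_2)\}\big|\le C(C/r)^{r/3},\qquad\psi\in\Psi. \tag{A.5}$$

*Step 2: polynomial weights.* The formula

$$J(\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^8$$

defines a polynomial of degree $4(m-1)$. It satisfies $0\le J(t)\le\min\{1,(\epsilon/t)^4\}$ on $[0,1]$ and $J\ge(2/\pi)^8$ on $[0,\epsilon]$. The variable

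$$\sigma_j=\frac{L_{1j}\theta_{1j}+L_{2j}\theta_{2j}}{L_{1j}+L_{2j}}\in[0,1]$$

is an affine function of $z_j$. For $A\subset T$ and $e\in\{0,1\}^A$, let $W=\prod_{j\in A}J(|\sigma_j-e_j|)$. This is a polynomial in $z$, since $|\sigma_j-e_j|$ is $\sigma_j$ or $1-\sigma_j$. Write $E_W[\cdot]=E[W\,\cdot\,]/EW$.

The quantity $|\sigma_j-e_j|$ is a weighted mean of $|\theta_{1j}-e_j|$ and $|\theta_{2j}-e_j|$, with weights at least $c$. So the integral of $J(|\sigma_j-e_j|)$ over the unit square is of exact order $\epsilon^2$. With the extra factor $|\theta_{kj}-e_j|$ it is at most $C\epsilon^3$. The density of $(\theta_1,\theta_2)$ lies between $c$ and $C$, and hence

$$EW\ge c\epsilon^{2|A|},\qquad E_W|\theta_{kj}-e_j|\le C\epsilon\quad(j\in A). \tag{A.6}$$

Apply (A.5) with $G=WH$, where $H=1$ or $H=\sigma_j$ for some $j\in T$. For small $\eta_0$ we obtain

$$\big|E_W[H\{g_1(\theta_1)-g_2(\theta_2)\}]\big|\le C\epsilon,\qquad\psi\in\Psi. \tag{A.7}$$

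*Step 3: vertices.* Take $A=T$ and $H=1$. By (A.6) and (A.7), $|g_1(e)-g_2(e)|\le C\epsilon$ at every vertex $e$. Let $F_{k,e}$ be the distribution function with quantiles $q_k(\cdot,e)$. Taking the supremum over $\Psi$ gives

$$C\epsilon\ge\int(1+2|v|)\,|F_{1,e}-F_{2,e}|\,dv=\int_0^1\Big|\int_{q_1(\tau,e)}^{q_2(\tau,e)}(1+2|v|)\,dv\Big|\,d\tau .$$

The absolute value of the inner integral is at least $\frac12|q_1-q_2|(1+|q_1|+|q_2|)$, evaluated at $(\tau,e)$. By (B3), the last factor is at least $c\,\Gamma(\tau)$, where $\Gamma(\tau)=1+\max_{k,\theta}|q_k(\tau,\theta)|$. Taking convex combinations of vertices, we get

$$\int\Gamma(\tau)\,|q_1(\tau,\theta)-q_2(\tau,\theta)|\,d\tau\le C\epsilon\qquad\text{for every }\theta\in[0,1]^d .$$

In particular,

$$\sup_{\psi\in\Psi}\ \sup_\theta|g_1(\theta)-g_2(\theta)|\le C\epsilon,\qquad\|L_{1j}b_{1j}-L_{2j}b_{2j}\|_1\le C\epsilon. \tag{A.8}$$

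By (B1), this implies $S_1=S_2=T$ when $\eta_0$ is small.

*Step 4: edges.* Fix $j\in T$, and take $A=T\setminus\{j\}$ and $e=0$. Let $g$ be the restriction of $g_1$ to the edge on which only the $j$th coordinate is nonzero. By (A.6)–(A.8),

$$\big|E_W[H\{g(\theta_{1j})-g(\theta_{2j})\}]\big|\le C\epsilon .$$

Let $\Phi$ be given by Lemma 3.2 for the two ends of this edge in the first model. Both $\Phi$ and $\Phi^2$ belong to $\Psi$. For $\psi=\Phi$, the function $g$ is affine, with slope $L_{1j}\|b_{1j}\|_1\ge M^{-2}$. For $\psi=\Phi^2$, it is quadratic, with bounded coefficients and leading coefficient $L_{1j}^2\|b_{1j}\|_2^2\ge M^{-4}$. It follows that

$$|E_W(\theta_{1j}-\theta_{2j})|+|E_W\sigma_j(\theta_{1j}-\theta_{2j})|+|E_W(\theta_{1j}^2-\theta_{2j}^2)|\le C\epsilon .$$

Now use the identity

$$2\sigma_j(\theta_{1j}-\theta_{2j})-(\theta_{1j}^2-\theta_{2j}^2)=\frac{L_{1j}-L_{2j}}{L_{1j}+L_{2j}}\,(\theta_{1j}-\theta_{2j})^2 .$$

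The weight $W$ does not involve the $j$th coordinates, so (B2) gives $E_W(\theta_{1j}-\theta_{2j})^2\ge c$. Hence $|L_{1j}-L_{2j}|\le C\epsilon$. With (A.8) this yields $\|b_{1j}-b_{2j}\|_1\le C\epsilon$. Summing over $j\in T$ completes the proof. □

**Proof of Theorem 4.3.** Let $\Pi$ be the true law, and let $Z_T$ be the term of $D(\Pi_n,\Pi)$ that corresponds to $T$. For fixed $t$, symmetrize, order the observations by $y_i$, and apply Doob's inequality to the partial sums. This bounds the expected supremum over $v$ by $Cn^{-1/2}$. Hence $EZ_T\le Cn^{-1/2}$.

Changing one observation changes $Z_T$ by at most $2^{2s+1}/n$. The bounded differences inequality and a union bound over at most $p^{2s}$ sets $T$ give $D(\Pi_n,\Pi)\le CN^{-1/2}$ with probability at least $1-1/n$. On this event the fitted law $\hat\Pi$ satisfies

$$D(\hat\Pi,\Pi)\le2D(\Pi_n,\Pi)+1/n\le CN^{-1/2}.$$

Lemma A.1 now gives the result. □

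**Proof of Theorem 4.4.** We construct two models that share a design density and differ in one slope function.

*Step 1: the design.* In this step norms and integrals are taken over $[1,2]$. The $L^1$ Markov inequality [7] states that $\|h'\|_1\le Cm^2\|h\|_1$ for polynomials $h$ of degree at most $m$. It also gives $\|h\|_\infty\le Cm^2\|h\|_1$. For such a complex polynomial, let $H=\operatorname{Re}(x^{i\omega}h)$. Integration by parts gives

$$\Big|\int H\Big|\le Cm^2\omega^{-1}\|h\|_1 .$$

On the other hand,

$$|H|\ge H^2/|h|=\tfrac12|h|+\tfrac12\operatorname{Re}\big(x^{2i\omega}h^2/|h|\big).$$

The function $h^2/|h|$, set to zero at the zeros of $h$, is Lipschitz with derivative at most $3|h'|$ in modulus. Another integration by parts gives $\|H\|_1\ge(\frac12-Cm^2/\omega)\|h\|_1$.

Take $\omega=C_1m^2$ with $C_1$ large. Then $|\int H|\le\frac12\|H\|_1$ on the real linear space of these $H$. By the Hahn–Banach theorem there is a real $f_0$ with $\|f_0\|_\infty\le\frac12$ and $\int f_0H=\int H$ for all such $H$. The density $f$ proportional to $1-f_0$ lies between $1/3$ and $3$, and

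$$\int_1^2f(x)\,x^{i\omega}h(x)\,dx=0\qquad\text{whenever }\deg h\le m. \tag{A.9}$$

*Step 2: the two models.* Let the first covariate have density $f$, and let the others be independent and uniform on $[1,2]$. With $\gamma$ the standard normal density, define

$$\rho_\pm(v)=\gamma(v)\{1\pm\tfrac12\operatorname{sign}(v)\cos(\omega\log|v|)\}.$$

These are densities, since the perturbation is odd. Let $a=0$, let the first slope function be the quantile function $b_\pm$ of $\rho_\pm$, and let the other slopes vanish. With $u\sim N(0,I_p)$, both models lie in $\mathcal C_0$ when $M$ is large.

Fix a nonzero smooth $\chi\ge0$ supported in $[1,2]$. The function $\chi(v)\cos(\omega\log v)$ is $C\omega$-Lipschitz. Its integral against $\rho_+-\rho_-$ tends to $\frac12\int\chi\gamma>0$ as $\omega\to\infty$. Therefore

$$\|b_+-b_-\|_1\ge c/\omega. \tag{A.10}$$

*Step 3: the distance between the observed laws.* Only $y$ and the first surrogate coordinate, now written $w$, distinguish the models. The difference of their joint densities is at most

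$$\Big|\int_1^2f(x)\,x^{i\omega}h_{y,w}(x)\,dx\Big|,\qquad h_{y,w}(x)=x^{-1}\gamma(y/x)\gamma(w-x).$$

On a fixed thin ellipse with foci $1$ and $2$ we have $\operatorname{Re}x^{-2}\ge c$. There $h_{y,w}$ is holomorphic and bounded by $Ce^{-c(y^2+w^2)}$. Truncating its Chebyshev series at degree $m$ leaves an error of at most $Ce^{-cm}e^{-c(y^2+w^2)}$ on $[1,2]$. By (A.9), the total variation distance for one observation is at most $Ce^{-cm}$.

Choose $m=\lceil C_2\log n\rceil$ with $C_2$ large. The laws of the two samples are then within $1/2$ in total variation, while (A.10) separates the slopes by $c(\log n)^{-2}$. Le Cam's two-point argument completes the proof. □

## References

[1] D. Ben-Moshe, Identification of linear regressions with errors in all variables, Econometric Theory 37 (2021) 633–663.

[2] X. Chen, Y. Hu, A. Lewbel, Nonparametric identification and estimation of nonclassical errors-in-variables models without additional information, Statist. Sinica 19 (2009) 949–968.

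[3] S. Firpo, A.F. Galvao, S. Song, Measurement errors in quantile regression models, J. Econometrics 198 (2017) 146–164.

[4] É. Gassiat, S. Le Corff, L. Lehéricy, Deconvolution with unknown noise distribution is possible for multivariate signals, Ann. Statist. 50 (2022) 303–323.

[5] J. Hausman, H. Liu, Y. Luo, C. Palmer, Errors in the dependent variable of quantile regression models, Econometrica 89 (2021) 849–873.

[6] X. He, H. Liang, Quantile regression estimates for a class of linear and partially linear errors-in-variables models, Statist. Sinica 10 (2000) 129–140.

[7] E. Hille, G. Szegő, J.D. Tamarkin, On some generalizations of a theorem of A. Markoff, Duke Math. J. 3 (1937) 729–739.

[8] A. Kaul, H.L. Koul, Weighted $\ell_1$-penalized corrected quantile regression for high dimensional measurement error models, J. Multivariate Anal. 140 (2015) 72–91.

[9] R.G. Laha, E. Lukacs, On a problem connected with quadratic regression, Biometrika 47 (1960) 335–343.

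[10] M. Li, Y. Ma, L. Wang, Quantile regression with measurement errors, arXiv:2607.00188, 2026.

[11] E. Lukacs, Characteristic Functions, second ed., Griffin, London, 1970.

[12] A. Meister, Deconvolving compactly supported densities, Math. Methods Statist. 16 (2007) 63–76.

[13] C.N. Morris, Natural exponential families with quadratic variance functions, Ann. Statist. 10 (1982) 65–80.

[14] O. Reiersøl, Identifiability of a linear relation between variables which are subject to error, Econometrica 18 (1950) 375–389.

[15] S.M. Schennach, Quantile regression with mismeasured covariates, Econometric Theory 24 (2008) 1010–1043.

[16] S.M. Schennach, Y. Hu, Nonparametric identification and semiparametric estimation of classical measurement error models without side information, J. Amer. Statist. Assoc. 108 (2013) 177–186.

[17] H. Wang, L.A. Stefanski, Z. Zhu, Corrected-loss estimation for quantile regression with covariate measurement errors, Biometrika 99 (2012) 405–421.

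[18] Y. Wei, R.J. Carroll, Quantile regression with measurement error, J. Amer. Statist. Assoc. 104 (2009) 1129–1143.
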